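# Laminates as global minimizers under control complementarity constraints

Claude

*Autonomous unpublished manuscript*

### A balanced model problem in dimensions up to three

**Abstract.** An $H^1$-regularized optimal control problem with two complementary controls is considered in dimension $d\le 3$. The controls have equal costs, their difference drives an isotropic linear equation whose state is to be kept near zero, and the mean of their sum is to meet a demand. On a box, all global minimizers are determined for an open set of regularization parameters $\varepsilon$ which accumulates at zero: the controls alternate in flat layers of equal width and have an explicit profile. For $L^2$-tracking without $L^2$ control costs on any bounded Lipschitz domain, the optimal value is asymptotic to an explicit multiple of $\varepsilon^{2/3}$, and near most points every global minimizer approaches a laminate of width proportional to $\varepsilon^{1/6}$. Both results rest on a sharp Fourier inequality for functions with values $\pm1$ in which no perimeter appears.

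## 1 Introduction

A complementarity constraint $0\le u\perp v\ge0$ expresses that two controls must not act at the same place. Clason, Deng, Mehlitz, and Prüfert [1] showed that linear-quadratic problems with this constraint are solvable in $H^1(\Omega)$, derived conditions of strong stationarity-type, and proved that global minimizers of penalized problems approximate global solutions. Further penalty schemes are analyzed in [2]. The shape of these global solutions was left open. In [1, Section 6], constant data produce oscillating controls, and the output depends on the mesh and the initial guess. Global optimality is confirmed there only when the convex problem without the condition $uv=0$ happens to have a complementary solution.

In this paper, the global minimizers are found for a class of problems where the convex relaxation never has this property. A typical member is
$$
\tfrac12\|y\|_{L^2}^2+\tfrac{|\Omega|}2\Big(\tfrac1{|\Omega|}\int_\Omega(u+v)\,dx-1\Big)^2+\tfrac\varepsilon2\big(\|u\|_{H^1}^2+\|v\|_{H^1}^2\big)\to\min
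$$
subject to $-\Delta y+y=u-v$, homogeneous Neumann conditions, and $0\le u\perp v\ge0$. One may think of injection and extraction at a prescribed total rate which should disturb the pressure as little as possible. Equal $L^2$ control costs and a class of nonlocal control-to-observation operators are admitted as well.

It will be shown that on a box of dimension $d\le3$, the global minimizers depend on one coordinate and are exactly periodic, provided that $\varepsilon$ is close to a small value for which the optimal layer width divides a side length (Theorems 4.1 and 4.2). For the displayed problem on a Lipschitz domain, the same pattern emerges locally as $\varepsilon\to0$, without any divisibility condition (Theorem 5.1).

Related questions have a long history in pattern formation. In one dimension, periodicity of minimizers was proved by Müller [3] and, for reflection positive kernels, by Giuliani, Lebowitz, and Lieb [4]. The example in [4, Section 4] has the same nonlinearity as the one arising here. In several dimensions, Daneri, Kerschbaum, and Runa [5] treat an anisotropic diffuse interface model, and Daneri and Runa [6] treat isotropic sharp interface models near a critical coupling. Closest to the present work are the recent results of Reggiani [7] and the calibration proof in [8], where lamellae are shown to minimize the sharp interface Ohta–Kawasaki and Yukawa energies on compatible domains. Those energies contain the perimeter and a Coulomb or Yukawa kernel. Here, the controls vary continuously, transition layers need not be thin, and tracking in $L^2$ leads to an optimality system of sixth order.

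The proof first uses the substitution $w=u-v$, which is familiar from segregation problems, see [9]. It turns the task into maximizing a quadratic form over functions with values $\pm1$. The symbol of this form is then replaced by a band-limited majorant. This idea goes back to Beurling and Selberg, see [10], and underlies linear programming bounds such as those in [11]. The resulting expression is estimated through the radial autocorrelation function, a tool used for nonlocal perimeters in [12]. Since no perimeter is available, only the subadditivity of this function can be exploited. The main steps are a spherical average of triangle inequalities (Lemma 3.1) and a continuation argument showing that the majorant is compatible with it (Section 3.2).

After the notation has been fixed, Section 2 states the problem and reduces it to sign patterns. The sharp inequality is established in Section 3. Sections 4 and 5 apply it to boxes and to general domains, respectively, and Section 6 collects some concluding remarks.

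**Basic notation.** A function on $\mathbb R^d$ is called periodic if it is invariant under some lattice of full rank. The mean of $f$ over $\Omega$, or over a period cell, is denoted by $\langle f\rangle$. Set $f^\pm:=\max\{\pm f,0\}$ and $\operatorname{sgn}0:=1$. A *sign pattern* is a measurable function with values $\pm1$. With
$$\sigma_h(t):=\operatorname{sgn}\cos(\pi t/h),$$
a *laminate of width $h$* is a sign pattern $x\mapsto\sigma_h(x\cdot e+t)$, where $|e|=1$ and $t\in\mathbb R$. By Bernstein's theorem, the completely monotone functions on $(0,\infty)$ are the Laplace transforms of nonnegative measures on $[0,\infty)$. Averages over $\omega\in S^2$ are written as $\mathbb E$. The positive constants $c,C$ may change from line to line.

## 2 Problem setting and reduction to sign patterns

Let $-\Delta$ be the Neumann Laplacian on $\Omega$. The problem under consideration is
$$
\begin{aligned}
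&\tfrac12\|\psi(-\Delta)^{1/2}(u-v)\|_{L^2}^2+\tfrac{|\Omega|}2\big(\langle u+v\rangle-1\big)^2\\
&\qquad+\tfrac\alpha2\big(\|u\|_{L^2}^2+\|v\|_{L^2}^2\big)+\tfrac\varepsilon2\big(\|u\|_{H^1}^2+\|v\|_{H^1}^2\big)\to\min,\\
&u,v\in H^1(\Omega),\qquad 0\le u\perp v\ge0\quad\text{a.e. on }\Omega .
\end{aligned}\tag{P}
$$

**Assumption 2.1.** The set $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded Lipschitz domain, $\alpha\ge0$, and $\varepsilon>0$. The function $\psi\colon(0,\infty)\to(0,\infty)$ is such that $(\xi+a)\psi(\xi)$ is completely monotone for some $a\ge0$. Set $\psi(0):=\psi(0+)$. If this value is infinite, the constraint $\langle u-v\rangle=0$ is imposed.

For finite $\psi(0)$, (P) is an instance of the reduced problem in [1]. The assumption holds for $\psi(\xi)=(\xi+a)^{-m}$ with any real $m\ge1$. For the state equation $-\Delta y+ay=u-v$, the choices $m=2$ and $m=1$ describe tracking in $L^2$ and in the energy norm, respectively. Up to a factor, $m=3/2$ describes Neumann boundary control on $\Omega\times(0,\infty)$ with tracking in $L^2$.

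With $\gamma:=\alpha+\varepsilon$, define
$$A(k):=\varepsilon k^2+\gamma+\psi(k^2),\qquad M(k):=1/A(k),\qquad k\ge0.\tag{1}$$
The function $M$ is continuous and satisfies $M(k)\le C/(1+k^2)$. The letters $A$ and $M$ also denote the corresponding functions of $\sqrt{-\Delta}$. Set $Q(s):=\langle s\,Ms\rangle$.

**Lemma 2.2.** The form $Q$ attains its maximum $Q_*$ over the sign patterns on $\Omega$. The optimal value of (P) is $\frac{|\Omega|}{2(1+Q_*)}$. Its global minimizers are precisely the pairs $(w^+,w^-)$ with $w=Ms/(1+Q_*)$, where $s$ is a maximizer. Every maximizer satisfies $s\,Ms\ge0$.

*Proof.* The feasible pairs are $(w^+,w^-)$ with $w\in H^1(\Omega)$, and the objective equals $\frac{|\Omega|}2$ times
$$j(w):=\langle w\,Aw\rangle+(\langle|w|\rangle-1)^2 .$$
A minimizer exists by the direct method. For a fixed sign pattern $s$, the strictly convex functional $\langle w\,Aw\rangle+(\langle sw\rangle-1)^2$ has minimal value $1/(1+Q(s))$, attained at $Ms/(1+Q(s))$. Taking $s=\operatorname{sgn}w$ gives $j(w)\ge1/(1+Q(\operatorname{sgn}w))$.

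Conversely, let $Q(s)>0$. The minimum of $j$ over the multiples of $Ms$ is $1/(1+\langle|Ms|\rangle^2/Q(s))$. Here $\langle|Ms|\rangle\ge Q(s)$, with equality if and only if $s\,Ms\ge0$. All claims follow by combining the two bounds. ∎

On $\mathbb R^d$, the operator $M$ acts on periodic functions as a Fourier multiplier. A laminate of width $h$ has the value
$$\Lambda(h):=Q(\sigma_h)=\frac8{\pi^2}\sum_{n=1,3,5,\dots}\frac{M(n\pi/h)}{n^2},$$
and the associated profile is the $C^1$-function
$$W_h(t):=M\sigma_h(t)=\frac4\pi\sum_{n=1,3,5,\dots}\frac{(-1)^{(n-1)/2}}{n}\,M\Big(\frac{n\pi}h\Big)\cos\frac{n\pi t}h .$$
The following condition, which concerns only the scalar function $\Lambda$, will be needed:
$$\text{there are } 0<h_1<h_2 \text{ with } ah_2^2<1\text{ and }\Lambda(h_1)>\Lambda(h_2).\tag{W}$$

**Lemma 2.3.** If $a=0$, then (W) always holds. In general, for every $h_2>0$ with $ah_2^2<1$, it holds with this $h_2$ for all sufficiently small $\varepsilon$.

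*Proof.* If $a=0$, then $M(0)=0$, so $\Lambda(h)\to0$ as $h\to\infty$.

For the second claim, note that $\psi$ decreases strictly to zero. If $\alpha>0$, then $\Lambda$ converges pointwise to a strictly decreasing function as $\varepsilon\to0$. If $\alpha=0$, then $\max M\to\infty$, and since $M(k)\le1/\psi(k^2)$, the maximum is attained at points $k_\varepsilon\to\infty$. Now $\Lambda(\pi/k_\varepsilon)\ge8\pi^{-2}\max M$, whereas $\Lambda(h_2)/\max M\to0$ by dominated convergence. ∎

## 3 Optimality of laminates

In this section, $\gamma\ge0$ in (1) is arbitrary. Functions of fewer than three variables are regarded as functions on $\mathbb R^3$.

### 3.1 The correlation function

Let $s=\sum_\xi s_\xi e^{i\xi\cdot x}$ be a periodic sign pattern. Then $\mu_s:=\sum_\xi|s_\xi|^2\delta_{|\xi|}$ is a probability measure, and $Q(s)=\int M\,d\mu_s$. For $t\ge0$ and $r>0$, set
$$g(t):=1-\mathbb E\langle s\,s(\cdot+t\omega)\rangle=\int\Big(1-\frac{\sin kt}{kt}\Big)d\mu_s(k),$$
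$$D(r):=\frac1{2r^6}\int_0^rt\,(3r^2-5t^2)\,g(t)\,dt .$$
The polynomial $\Theta(p,q,r):=1-pq-qr+pr$ is nonnegative on $[-1,1]^3$, since it is affine in each variable and equals $0$ or $4$ at the vertices. Hence
$$\Gamma(t,t'):=g(t)+g(t')-g(t+t')=\mathbb E\big\langle\Theta\big(s(\cdot-t\omega),s,s(\cdot+t'\omega)\big)\big\rangle\ge0 .$$

**Lemma 3.1.** One has $D(r)\ge0$ for all $r>0$. Moreover, with an absolute constant $c>0$,
$$D(1)\ge c\iint_{t,t'>0,\ t+t'<1/2}tt'(t+t')\,\Gamma(t,t')\,dt\,dt' .$$

*Proof.* By scaling, it suffices to consider $r=1$. Extend $g$ to an odd function. For $\omega\in S^2$, let
$$t_1:=\omega_1,\qquad t_{2,3}:=-\tfrac12\omega_1\pm\tfrac{\sqrt3}2\omega_2 .$$
These numbers have sum zero. If none of them vanishes, exactly two have the same sign. Denoting the moduli of these two by $t,t'$, one obtains
$$-t_1t_2t_3\big(g(t_1)+g(t_2)+g(t_3)\big)=tt'(t+t')\,\Gamma(t,t')\ge0 .$$
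The variable $t_1$ is uniformly distributed on $[-1,1]$. The conditional mean of $t_2t_3=\frac14\omega_1^2-\frac34\omega_2^2$ given $t_1$ is $(5t_1^2-3)/8$. By rotational symmetry, the mean of the left-hand side is therefore
$$\tfrac38\int_0^1t(3-5t^2)g(t)\,dt=\tfrac34D(1).$$
Finally, the density of $(t_2,t_3)$ is bounded away from zero on the ellipse $t^2+tt'+t'^2<\frac34$, which contains the stated triangle. ∎

For $f\in C[0,1]$, write $\hat f(k):=\int_0^1f(t)\cos kt\,dt$. For $f\in C^2[0,1]$, set
$$F_f(r):=\int_0^rt^3f''(t)\,dt,\qquad N_f(r):=5F_f(r)-r^4f''(r).$$
Integrals in $t$ or $r$ without limits extend over $(0,1)$.

**Lemma 3.2.** If $f\in C^2[0,1]$ satisfies $f(1)=0$ and $\int tf\,dt=0$, then
$$\int\hat f\,d\mu_s=\int f\,dt-f'(1)D(1)-\int N_f(r)D(r)\,dr .$$

*Proof.* Since $\int\cos kt\,d\mu_s=(t-tg)'$, the left-hand side equals $\int f\,dt+\int f'\,tg\,dt$. Put $H(r):=\int_0^rtg\,dt$ and $B(r):=r^{-5}\int_0^rtH\,dt$. Then $B'=-D$ and $H=5r^3B-r^4D$. Moreover, $B=O(1/r)$ and $F_f=O(r^4)$ near zero. Two integrations by parts give
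$$
\begin{aligned}
-\int f'\,tg\,dt&=-f'(1)H(1)+\int f''H\,dr\\
&=5B(1)\big(F_f(1)-f'(1)\big)+f'(1)D(1)+\int N_fD\,dr .
\end{aligned}
$$
The first term vanishes because $F_f(1)=f'(1)-3f(1)+6\int tf\,dt$. ∎

Thus, laminates of width one are optimal if there is such a function $f$ with $\hat f\ge M$, $\int f\,dt=\Lambda(1)$, $f'(1)\ge0$, and $N_f\ge0$.

### 3.2 A band-limited majorant

In this subsection, the symbol is of the rational form
$$A(k)=k^2+\lambda^2+\frac{\beta}{k^2+a}\sum_{j=0}^J\frac{c_j}{(k^2+b)^j},\tag{2}$$
where $\lambda,a,b>0$, $\beta\ge0$, and the numbers $c_j\ge0$ are not all zero.

For any $b>0$ and $\phi\in C[0,1]$, let $f=T_b\phi$ be the solution of
$$-f''+bf=\phi,\qquad f(1)=0,\qquad f'(0)+f'(1)=0 .$$
These boundary conditions are of Samarskii–Ionkin type. The problem is uniquely solvable since $\sinh(\sqrt b(1-t))$ violates the last condition. The operators $T_b\colon C[0,1]\to C^2[0,1]$ depend continuously on $b$ and, being resolvents, commute. Testing the equation with $\cosh(\sqrt b\,t)$, $\sinh(\sqrt b(\frac12-t))$, and $\cos kt$ yields
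$$-(1+\cosh\sqrt b)\,f'(1)=\int\phi(t)\cosh(\sqrt b\,t)\,dt,\tag{3}$$
$$\sqrt b\cosh(\sqrt b/2)\,f(0)=\int\phi(t)\sinh\big(\sqrt b(\tfrac12-t)\big)\,dt,\tag{4}$$
$$(k^2+b)\hat f(k)=\hat\phi(k)+f'(1)(1+\cos k).\tag{5}$$

The function $R_\lambda(t):=\frac{\sinh\lambda(1-t)}{\lambda(1+\cosh\lambda)}$ satisfies $0\le R_\lambda\le\frac12$ and $R_\lambda'(0)+R_\lambda'(1)=-1$. Consider the linear equation
$$R=R_\lambda-\beta\,T_{\lambda^2}Z,\qquad Z:=\sum_jc_jZ_j,\qquad Z_j:=T_b^jT_aR .\tag{6}$$
Any solution satisfies $R''=\lambda^2R+\beta Z$ and $R(1)=0$.

**Lemma 3.3.** Equation (6) has a unique solution $R\ne0$, which depends continuously in $C^2[0,1]$ on the parameters. It satisfies
$$A(k)\hat R(k)=1+(1+\cos k)\big(R'(1)+U(k)\big),\tag{7}$$
where $U$ is bounded, and $U\ge0$ if $Z_j'(1)\le0$ for all $j$. Furthermore,
$$\Lambda(1)=\int R\,dt,\qquad \Lambda'(1)=2\int tR\,dt.\tag{8}$$

*Proof.* For a solution $R$, the computation leading to (5) gives
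$$(k^2+\lambda^2)\hat R+\beta\hat Z=1+R'(1)(1+\cos k).$$
Eliminating the $\hat Z_j$ by means of (5) yields (7). Here $U$ is a combination of the numbers $-Z_j'(1)$ with bounded, nonnegative functions of $k$ as coefficients.

For a solution of the homogeneous equation, the summand $1$ in (7) is absent, so $\hat R$ has double zeros at the odd multiples of $\pi$. Thus $R$ is orthogonal to $\cos n\pi t$, and $tR$ is orthogonal to $\sin n\pi t$, for all odd $n$. This means $R(t)=R(1-t)$ and $tR(t)+(1-t)R(1-t)=0$, whence $R=0$. Existence, uniqueness, and continuous dependence follow from the Fredholm alternative in $C[0,1]$.

For $h\ge1$ and $t\in[0,1]$, one has $\int\cos kt\,d\mu_{\sigma_h}=1-2t/h$. At $k=n\pi/h$ with $n$ odd, $1+\cos k\le\frac12k^2(h-1)^2$ holds, so (7) gives $|\hat R(k)-M(k)|\le C(h-1)^2$. Consequently,
$$\Lambda(h)=\int R\,dt-\frac2h\int tR\,dt+O\big((h-1)^2\big).$$
Since $kM'(k)$ is bounded, $\Lambda$ is of class $C^1$, and (8) follows. ∎

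Call $f\in C[0,1]$ *tilted* if $f^+(t)/\sin\pi t$ is nonincreasing on $(0,1)$. Let $\mathcal S$ be the set of tilted functions with $f(0)>0=f(1)$ and $\int f\,dt\ge0$. For each $f\in\mathcal S$, there is $t_0\in(0,1]$ with $f>0$ on $[0,t_0)$ and $f\le0$ on $[t_0,1]$. In particular, the members of
$$\mathcal S_+:=\{f\in\mathcal S\cap C^1[0,1]\mid f'(1)<0\}$$
are positive on $[0,1)$.

**Lemma 3.4.**

(a) For every $b>0$, $T_b$ maps $\mathcal S$ into $\mathcal S$ and $\mathcal S_+$ into $\mathcal S_+$.

(b) Let $0\ne f\in C^2[0,1]$ satisfy $f''\ge\lambda^2f$, $f(1)=0$, and $\int tf\,dt\ge0$. Then $f\in\mathcal S$, and $T_af\in\mathcal S_+$ for $0<a\le1$.

*Proof.* (a) Let $\phi\in\mathcal S$ with associated point $t_0$. Put $f:=T_b\phi$ and $z(t):=\sinh(\sqrt b(\frac12-t))$. If $t_0\le\frac12$, then $\int\phi z>z(t_0)\int\phi\ge0$ because $z$ is strictly decreasing. If $t_0>\frac12$, then $\phi(t)\ge\phi(1-t)$ on $[0,\frac12]$, strictly near zero, and again $\int\phi z>0$. Hence $f(0)>0$ by (4), and $f$ is tilted by Lemma A.1.

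If $f'(1)<0$, it follows that $f\ge0$. Otherwise, $b\int f=\int\phi+2f'(1)\ge0$. Thus $f\in\mathcal S$. The claim on $\mathcal S_+$ now follows from (3).

(b) By the maximum principle, $f(t)\le0$ implies $f\le0$ on $[t,1]$. Therefore $f(0)>0$, and $f$ is tilted by Lemma A.1. Let $t_0$ be its first zero. For $\kappa\in[0,1]$, the function $z(t):=\cosh(\kappa t)/t$ is positive and strictly decreasing on $(0,1]$. Hence
$$\int f\cosh(\kappa t)\,dt=\int tf\,z\,dt>z(t_0)\int tf\,dt\ge0 .$$
The choice $\kappa=0$ gives $f\in\mathcal S$. The choice $\kappa=\sqrt a$, together with (3) and (a), gives $T_af\in\mathcal S_+$. ∎

The parameters in (2) are called *reachable* if they can be joined to parameters with $\beta=0$ by a continuous path along which $a\le1$ and $\Lambda'(1)\ge0$.

**Lemma 3.5.** For reachable parameters, $R\in\mathcal S$ and $Z_j\in\mathcal S_+$ for all $j$.

*Proof.* The set of points of the path where $\beta Z\ge0$ on $[0,1]$ is closed and contains the starting point. At each of its points, (8) and Lemma 3.4 yield $R\in\mathcal S$ and $Z_j\in\mathcal S_+$. Hence $Z>0$ on $[0,1)$ and $Z'(1)<0$. Since $Z(1)=0$ always holds and $Z$ varies continuously in $C^1[0,1]$, the set is also open. It is therefore the whole path. ∎

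**Lemma 3.6.** If the parameters are reachable and $\Lambda'(1)=0$, then $N_R\ge0$ on $[0,1]$.

*Proof.* Choose $\theta_j\in\mathbb R$ such that $f_j:=\theta_jR_\lambda-T_{\lambda^2}Z_j$ satisfies $\int tf_j\,dt=0$. Then $R-\beta\sum_jc_jf_j$ is a multiple of $R_\lambda$ with vanishing first moment, so it is zero. It thus suffices to prove $N_f\ge0$ for $f=f_j$. One has $f''=\lambda^2f+Z_j$, and $f\in\mathcal S$ by Lemma 3.4. Since $f$ changes sign, $f'(1)\ge0$. Moreover, $\int_0^rtf\,dt\ge0$ for all $r$. Set
$$\kappa^2:=\min\{a,\lambda^2\}\le1,\qquad q:=f''-\kappa^2f=(\lambda^2-\kappa^2)f+Z_j,\qquad p:=f-tf' .$$

The function $q$ is tilted. Indeed, if $\lambda^2\le a$, then $q=Z_j$. Otherwise $q(0)>0=q(1)$ and
$$-q''+\lambda^2q=-Z_j''+aZ_j=T_b^jR\in\mathcal S,$$
so Lemma A.1 applies.

Fix $r\in(0,1)$. It will be shown that $N_f'(r)\ge0$ if $p(r)>0$, and that $N_f(r)\ge0$ if $p(r)\le0$. Since $N_f(0)=0$, this proves the lemma.

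*Case $p(r)>0$.* Suppose that $q(r)\le0$. Then $f(r)<0$, so $f\le0$ and $q\le0$ on $[r,1]$. On this interval, $p'=-tf''\ge0$, which gives the contradiction $p(r)\le p(1)=-f'(1)\le0$. Hence $q(r)>0$, and $q(t)/t$ is nonincreasing near $r$. It follows that
$$N_f'(r)=r^3\big(q(r)-rq'(r)+\kappa^2p(r)\big)\ge0 .$$

*Case $p(r)\le0$.* Wherever $f>0$ in $(0,1)$, tiltedness gives $p\ge(1-\pi t\cot\pi t)f>0$. Thus $f(r)\le0$, and
$$F_f(r)=-r^2p(r)-2r^2f(r)+6\int_0^rtf\,dt\ \ge\ r^2\big(|p(r)|+2|f(r)|\big).$$
Since $f''(r)\le q(r)$, it remains to show $r^4q(r)\le5F_f(r)$, and one may assume $q(r)>0$. Then $q\ge0$ on $[0,r]$. Variation of constants from the point $r$, together with $f'(r)\le|p(r)|/r$, gives
$$-f(t)\le|f(r)|\cosh1+|p(r)|\,(1-t/r)\sinh1\qquad(0\le t\le r).$$
Because $\frac14\cosh1\le\frac25$ and $\frac1{20}\sinh1\le\frac15$, this implies $-\int_0^rt^3f\,dt\le\frac15r^2F_f(r)$. Therefore
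$$\int_0^rt^3q\,dt\le\big(1+\tfrac15r^2\big)F_f(r).$$
On the other hand, the product formula for the sine shows that for $0<t\le r$,
$$\frac{q(t)}{q(r)}\ge\frac{\sin\pi t}{\sin\pi r}\ge\frac{t(1-t^2)}{r(1-r^2)}\ge\frac tr\,(1+r^2-t^2).$$
Integration yields $\int_0^rt^3q\,dt\ge\frac15r^4q(r)\big(1+\frac27r^2\big)$. As $\frac27>\frac15$, the claim follows. ∎

**Proposition 3.7.** Let the parameters be reachable with $\Lambda'(1)=0$, and set
$$\rho:=e^{-\lambda}\Lambda(1)^2,\qquad P(k):=\max\big\{\rho(1+\cos k)M(k),\ \Lambda(1)-k^2-M(k)\big\}.$$
Then every periodic sign pattern satisfies
$$Q(s)+\int P\,d\mu_s+\rho D(1)\le\Lambda(1).\tag{9}$$

*Proof.* By Lemmas 3.4 and 3.5, $T_{\lambda^2}Z\ge0$, so $R\le R_\lambda\le\frac12$. Since $\int R^+dt\ge\Lambda(1)$, this forces $\int tR^+dt\ge\Lambda(1)^2$. The function $R$ changes sign, so $R'(1)\ge0$. From $R''\ge\lambda^2R$, one obtains
$$R^-(t)\le R'(1)\,\lambda^{-1}\sinh\lambda(1-t)\le e^\lambda R'(1).$$
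As $\int tR^+dt=\int tR^-dt$, it follows that $R'(1)\ge\rho$.

By (7) and Lemma 3.5, $\hat R-M\ge\rho(1+\cos k)M$. Furthermore, $\hat R(k)\ge\Lambda(1)-\int R^+(1-\cos kt)\,dt\ge\Lambda(1)-k^2$. Hence $\hat R\ge M+P$. Integrating against $\mu_s$ and applying Lemmas 3.1, 3.2, and 3.6 gives (9). ∎

### 3.3 The sharp bound and its stability

Let $\mathcal B$ be the unit ball of $L^\infty(\mathbb R^3)$ with its compact, metrizable weak-$*$ topology, and let $\varphi$ be the standard Gaussian density. Given $\ell>0$, let $K$ be the Schwartz function with Fourier transform $\cos(\ell|\xi|/2)e^{-\ell^2|\xi|^2}$. For $s\in\mathcal B$, define
$$\Phi(s):=\int_{\mathbb R^3}\varphi(x)\Big[|K*s(x)|^2+\iint tt'(t+t')\,\mathbb E\,\Theta\big(s(x-t\omega),s(x),s(x+t'\omega)\big)\,dt\,dt'\Big]dx,$$
where the inner integral extends over $t,t'>0$ with $t+t'<\ell/2$. For periodic $s$, let $\overline\Phi(s)$ denote the mean of $\Phi$ over all translates of $s$.

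**Lemma 3.8.** The functional $\Phi\ge0$ is continuous on $\mathcal B$. If $\Phi(s)=0$, then $s$ is a laminate of width $\ell$.

*Proof.* Up to a constant, $\Phi(s)$ is the integral of $s(x)s(x')$ against a kernel in $L^1(\mathbb R^6)$. This gives continuity.

Let $\Phi(s)=0$. By continuity of translations, for all $\omega$ and all $t,t'\ge0$ with $t+t'\le\ell/2$, the $\Theta$-term vanishes for almost every $x$. The choice $t=t'=0$ shows $s^2=1$. Let $E_\pm$ be the set of points at which $\{s=\pm1\}$ has density one. Since $\Theta(\pm1,\mp1,\pm1)=4$, a segment of length at most $\ell/2$ with both endpoints in $E_\pm$ lies in $E_\pm$.

In every open ball of diameter $\ell/2$, the sets $E_+$ and $E_-$ are therefore convex, disjoint, and cover almost all of the ball. Hence, on such a ball, $s$ is constant or jumps across a single plane. By connectedness, the jump set of $s$ consists of entire planes at mutual distance at least $\ell/2$. These planes are parallel, so $s(x)=s_1(x\cdot e)$.

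Now $K*s=0$ says that a Gaussian convolution of $s_1(\cdot+\ell/2)+s_1(\cdot-\ell/2)$ vanishes. Thus $s_1(\cdot+\ell)=-s_1$. The number of jumps in a half-open interval of length $\ell$ is consequently odd. It is at most two, so it equals one. ∎

**Theorem 3.9.** Let $A$ be given by (1) with $\varepsilon>0$, $\gamma\ge0$, and $\psi$ as in Assumption 2.1, and let (W) hold. Then $\Lambda$ has a unique global maximizer $\ell$, and $\ell\le h_2$. There is $c>0$ such that every periodic sign pattern in dimension $d\le3$, whatever its period lattice, satisfies
$$Q(s)\le\Lambda(\ell)-c\,\overline\Phi(s).\tag{10}$$
In particular, $Q(s)=\Lambda(\ell)$ holds if and only if $s$ is a laminate of width $\ell$.

*Proof.* A change of the unit of length to $h$ replaces $A$, up to a positive factor, by $A^h(k):=\varepsilon^{-1}h^2A(k/h)$, and it replaces $a$ by $ah^2$.

First, let $a,\gamma>0$ and $(\xi+a)\psi(\xi)=\sum_{j\le J}c_j(\xi+b)^{-j}$ with $b>0$ and $c_j\ge0$. Then each $A^h$ has the form (2) with $\beta=1$. Choose $h_0$ so small that $\varepsilon+\psi'(\xi)>0$ for $\xi\ge\pi^2/h_0^2$. Then $\Lambda'>0$ on $(0,h_0]$, and this remains true if $\psi$ is multiplied by any $\beta\in[0,1]$. By (W), $\Lambda'$ has a first zero $\ell\in(h_0,h_2)$. Increasing first $\beta$ from $0$ to $1$ at $h=h_0$, and then $h$ from $h_0$ to $\ell$, shows that $A^\ell$ is reachable. Hence (9) holds for $A^\ell$. Applied to laminates, it gives $\Lambda(\ell)=\max\Lambda$.

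A general symbol is approximated in two steps. Replacing $\psi$, $a$, $\gamma$ by $\psi(\cdot+\eta)$, $a+\eta$, $\gamma+\eta$ with small $\eta>0$ makes $a$ and $\gamma$ positive and gives $(\xi+a)\psi(\xi)=\int e^{-\tau\xi}d\nu(\tau)$ with a finite measure $\nu$. This integral is the pointwise limit, as $b\to\infty$, of
$$\int_{[0,b]}(1+\xi/b)^{-\lfloor b\tau\rfloor}\,d\nu(\tau),$$
which is of the form treated above. In both steps, the monotone functions $1/\psi$ converge pointwise on $[0,\infty)$ to a continuous limit, hence locally uniformly. Since $M\le1/(\varepsilon k^2)$, one obtains rational symbols with $M_i\to M$ uniformly, $a_i\to a$, and $\gamma_i\to\gamma$.

For large $i$, these symbols satisfy (W) with the same $h_1,h_2$. Their widths $\ell_i<h_2$ stay away from zero, because $\Lambda_i(h_1)\le\Lambda_i(\ell_i)\le\ell_i^2/(12\varepsilon)$. Along a subsequence, $\ell_i\to\ell\in(0,h_2]$. For fixed $s$, all terms in (9) converge, so (9) holds for $A^\ell$ with $\lambda^2=\gamma\ell^2/\varepsilon$.

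In these units, $P(k)\ge c(1+\cos k)/(1+k^2)$. This follows from the first entry in the definition of $P$, except near $k=0$ when $M(0)=0$, where the second entry applies. Hence $\int P\,d\mu_s\ge c\langle|K*s|^2\rangle$, and Lemma 3.1 gives (10). The equality case and the uniqueness of $\ell$ follow from Lemma 3.8. ∎

**Remark 3.10.** Under the assumptions of Theorem 3.9, the Cauchy–Schwarz inequality with $s=\operatorname{sgn}w$ gives
$$\langle|w|\rangle^2\le\Lambda(\ell)\,\langle w\,Aw\rangle$$
on every flat torus of dimension at most three. Equality holds only for multiples of $W_\ell(x\cdot e+t)$. For $A(k)=k^2+k^{-2m}$ with real $m\ge1$, condition (W) is automatic. This yields the best torus-independent constant for estimating $\langle|w|\rangle$ by the $\dot H^1$- and $\dot H^{-m}$-norms of a function with mean zero.

## 4 Global minimizers on boxes

Let $\Omega=\prod_{i=1}^d(0,L_i)$. Even reflection in the faces turns functions on $\Omega$ into periodic functions and preserves $Q$.

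**Theorem 4.1.** Let Assumption 2.1 and (W) hold, let $\ell$ be the maximizer of $\Lambda$, and set $I:=\{i\mid L_i\in\ell\mathbb N\}$. For all $i$ and all integers $n\ge1$,
$$\frac{|\Omega|}{2(1+\Lambda(\ell))}\le\min\mathrm{(P)}\le\frac{|\Omega|}{2(1+\Lambda(L_i/n))}.$$
The first inequality is an equality if and only if $I\ne\emptyset$. In this case, the global minimizers of (P) are precisely the pairs
$$(u,v)=(w^+,w^-),\qquad w(x)=\pm\frac{W_\ell(x_i)}{1+\Lambda(\ell)},\qquad i\in I.\tag{11}$$
The function $W_\ell$ then vanishes exactly on $\frac\ell2+\ell\mathbb Z$, and its zeros are simple.

*Proof.* The bounds follow from Lemma 2.2, Theorem 3.9, and the test pattern $\sigma_{L_i/n}(x_i)$. Equality in the lower bound holds if and only if some laminate of width $\ell$ is even with respect to all faces. The normal of such a laminate is preserved up to sign by each coordinate reflection, so it is $\pm e_i$ for some $i$. Evenness at $x_i=0$ and $x_i=L_i$ means that both faces are midplanes of layers. The laminates in question are therefore $\pm\sigma_\ell(x_i)$ with $i\in I$. Lemma 2.2 gives (11) and $\sigma_\ell W_\ell\ge0$.

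Put $\bar s:=\sigma_\ell(x_i)$ and $W:=M\bar s$. If $s=\bar s+\eta$ is a sign pattern sharing a period lattice with $\bar s$, then $W\eta=-|W||\eta|$. Since $K*\bar s=0$, inequality (10) implies
$$Q(\eta)+c\,\langle|K*\eta|^2\rangle\le2\langle|W||\eta|\rangle.\tag{12}$$
Fix $t$ and reverse the sign of $\bar s$ on the slabs $x_i\in(t,t+\delta)+2\ell\mathbb Z$. For small $\delta$, the first Fourier mode gives $Q(\eta)\ge c\delta^2$. Thus $\int_t^{t+\delta}|W_\ell|\ge c\delta^2$, so all zeros of $W_\ell$ are simple. They are consequently the jumps of $\sigma_\ell$. ∎

Exact divisibility is not needed for the conclusion (11).

**Theorem 4.2.** In the situation of Theorem 4.1, let $I\neq\emptyset$. For every $\varepsilon'$ sufficiently close to $\varepsilon$, the global minimizers of (P) with parameter $\varepsilon'$ are given by (11). Here $\ell$ and $I$ are unchanged, while $W_\ell$ and $\Lambda(\ell)$ are computed with $\varepsilon'$.

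*Proof.* Otherwise, by Lemma 2.2, there are $\varepsilon_j\to\varepsilon$ and maximizers $s_j$ of the corresponding forms $Q_j$ which differ from all $\pm\sigma_\ell(x_i)$, $i\in I$. Since $M_j=(1+o(1))M$ uniformly, $Q(s_j)\to\Lambda(\ell)$. By (10) and Lemma 3.8, a subsequence converges weakly-$*$ to a laminate of width $\ell$ which is even with respect to the faces. One may assume that this limit is $\bar s=\sigma_\ell(x_1)$. Let $\Sigma$ be its jump set. On the period torus, put
$$\eta_j:=s_j-\bar s,\qquad \delta_j:=\|\eta_j\|_{H^{-1}},$$
so that $0<\delta_j\to0$.

The functions $M_j\bar s$ vanish on $\Sigma$ and converge to $W=M\bar s$ in $C^1$. As the zeros of $W$ are simple, $M_j\bar s=(1+o(1))W$ uniformly. Hence $Q_j(s_j)\ge Q_j(\bar s)$ gives $2\langle|W||\eta_j|\rangle\le(1+o(1))Q(\eta_j)$. In view of (12),
$$\langle|W||\eta_j|\rangle\le C\delta_j^2,\qquad\langle|K*\eta_j|^2\rangle=o(\delta_j^2).\tag{13}$$

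Since $|\eta_j|\le2$ and $|W|\ge c\operatorname{dist}(\cdot,\Sigma)$, one has
$$\Big(\int|\eta_j|\,dx_1\Big)^2\le C\int|W||\eta_j|\,dx_1$$
over a period of almost every line parallel to $e_1$. Thus $\zeta_j:=\eta_j/\delta_j$ is bounded in $L^1$. By Parseval's identity in the remaining variables, its Fourier coefficients satisfy $\sum_{\xi'}|(\zeta_j)_{(\xi_1,\xi')}|^2\le C$ for every $\xi_1$. Therefore $\zeta_j$ is bounded in $H^{-3/4}$, and a subsequence converges in $H^{-1}$ to a measure $\zeta\ne0$. This measure is even in $x_1$. By (13), it is supported on $\Sigma$ and satisfies $K*\zeta=0$.

On $\Sigma$, one has $e^{2\pi ix_1/\ell}=-1$. Hence, if $\zeta_\xi\ne0$, the coefficients at $\xi+2\pi ne_1/\ell$ are nonzero for all $n\in\mathbb Z$. Because $K*\zeta=0$, all the numbers $|\xi+2\pi ne_1/\ell|-2\pi n/\ell$ are odd multiples of $\pi/\ell$. They converge to $\xi_1$ as $n\to\infty$, so they eventually equal $\xi_1$. It follows that $\xi'=0$ and that $\xi_1$ is an odd multiple of $\pi/\ell$. But then $\cos\xi_1x_1=0$ on $\Sigma$, and evenness gives $\zeta_\xi=0$, a contradiction. ∎

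**Corollary 4.3.** Fix a box in dimension $d\le3$, $\alpha\ge0$, and $\psi$ as in Assumption 2.1. For every large $n$, there is an open interval of parameters $\varepsilon$ for which all global minimizers of (P) have the form (11) with layer width $L_1/n$. These intervals accumulate at zero.

*Proof.* By Lemma 2.3 and Theorem 3.9, $\ell(\varepsilon)$ is defined for small $\varepsilon$ and tends to zero with $\varepsilon$. It is continuous, being the unique maximizer over $[0,h_2]$ of a jointly continuous function, where $\Lambda(0):=0$. Hence it takes the value $L_1/n$ at some $\varepsilon_n\to0$, and Theorem 4.2 applies. ∎

**Remark 4.4.** If the demand is imposed pointwise through the term $\frac12\|u+v-1\|_{L^2}^2$, the reduced objective becomes $\langle w\,(A+1)w\rangle-2\langle|w|\rangle+1$. Its minimizers are the functions $Ms$ with $M=1/(A+1)$ and $s$ maximizing $Q$. The above descriptions of the minimizers thus remain valid with $\alpha+1$ in place of $\alpha$ and without the denominator in (11). This is a phase field energy with the double well $(|w|-1)^2$ of [4].

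## 5 Vanishing regularization on Lipschitz domains

In this section, $\psi(\xi)=(\xi+a)^{-2}$ with $a>0$, and $\alpha=0$ as in the experiments of [1]. The limiting symbol is $A_0(k):=k^2+k^{-4}$, to which Theorem 3.9 applies. Let $M_0$, $Q_0$, $\ell_0$, and $\Lambda_0:=\Lambda(\ell_0)$ be the associated quantities. For orientation, $\ell_0\approx2.81$ and $\Lambda_0\approx0.438$.

Set $V:=M_0\sigma_{\ell_0}/\Lambda_0$, and let $Y$ be the periodic solution of $-Y''=V$ with mean zero. By Remark 3.10,
$$\langle|V|\rangle=1,\qquad\langle V'^2+Y^2\rangle=1/\Lambda_0 .$$

**Theorem 5.1.** Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, let $\psi$ and $\alpha$ be as just stated, and put $\delta:=\varepsilon^{1/6}$. As $\varepsilon\to0$,
$$\min\mathrm{(P)}=\Big(\frac{|\Omega|}{2\Lambda_0}+o(1)\Big)\varepsilon^{2/3}.$$
Moreover, for arbitrary global minimizers $(u_\varepsilon,v_\varepsilon)$ and every $r>0$,
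$$\int_{\{x\mid B_{r\delta}(x)\subset\Omega\}}\ \inf_{|e|=1,\ t\in\mathbb R}\ \int_{B_r}\big|(u_\varepsilon-v_\varepsilon)(x+\delta z)-V(z\cdot e+t)\big|\,dz\,dx\to0 .$$

*Proof.* On $\Omega/\delta$, put $w(x):=(u-v)(\delta x)$ and $\|f\|_\delta^2:=\delta^d\int|f|^2$. The objective of (P) equals
$$\tfrac12\delta^4E_\delta(w)+\tfrac{|\Omega|}2(\langle|w|\rangle-1)^2,\qquad E_\delta(w):=\|\nabla w\|_\delta^2+\delta^2\|w\|_\delta^2+\|y\|_\delta^2,$$
where $-\Delta y+a\delta^2y=w$ with Neumann conditions.

*Upper bound.* Let $0\ne\chi\in C_c^\infty(\Omega;[0,1])$. The state $\chi(\delta x)Y(x_1)$ belongs to a control $w=\chi(\delta x)V(x_1)+O(\delta)$, with the error measured in $C^1$. Thus $\langle|w|\rangle\to\langle\chi\rangle$ and $E_\delta(w)\to\Lambda_0^{-1}\int\chi^2$. Dividing $w$ by $\langle|w|\rangle$ and letting $\chi$ approach one proves the upper bound. In particular, the rescaled minimizers $w_\delta$, with states $y_\delta$, satisfy
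$$\limsup E_\delta(w_\delta)\le|\Omega|/\Lambda_0,\qquad\langle|w_\delta|\rangle\to1.\tag{14}$$

*Periodic extension.* The function $\xi+(\xi+a\delta^2)^{-2}$ is bounded away from zero, uniformly for $\xi\ge0$ and $\delta\le1$. By the spectral theorem, $\|w_\delta\|_\delta$ is bounded. The state equation then bounds $\|\nabla y_\delta\|_\delta$, and interior regularity bounds $\nabla^2y_\delta$ in the same norm on $\Omega'/\delta$ for each $\Omega'\Subset\Omega$.

Choose an open cube $\mathcal C\supset\overline\Omega$ and cutoffs $\chi\in C_c^\infty(\Omega;[0,1])$ and $\tilde\chi\in C_c^\infty(\mathcal C\setminus\overline\Omega;[0,1])$. Define
$$\tilde y:=\chi(\delta x)y_\delta+\tilde\chi(\delta x)Y(x_1),\qquad\tilde w:=-\Delta\tilde y,$$
and extend both functions periodically from $\mathcal C/\delta$. For fixed cutoffs, up to errors $O(\delta)$ in $\|\cdot\|_\delta$,
$$\tilde w=\chi w_\delta+\tilde\chi V,\qquad\nabla\tilde w=\chi\nabla w_\delta+\tilde\chi V'e_1 .$$
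Hence $G_\delta:=\big\langle|\nabla\tilde w|^2+\tilde y^2-\Lambda_0^{-1}(2|\tilde w|-1)\big\rangle$ satisfies
$$|\mathcal C|\,G_\delta\le E_\delta(w_\delta)-\frac{|\Omega|}{\Lambda_0}+C\|1-\chi\|_{L^2(\Omega)}+\frac1{\Lambda_0}\int_{\mathcal C\setminus\Omega}(1-\tilde\chi)^2+o(1),$$
where $C$ is independent of the cutoffs. Letting the cutoffs tend to one sufficiently slowly as $\delta\to0$, one obtains
$$|\mathcal C|\,G_\delta\le E_\delta(w_\delta)-\frac{|\Omega|}{\Lambda_0}+o(1),\qquad\delta^d\int_{\Omega/\delta}|\tilde w-w_\delta|\to0.\tag{15}$$

*Lower bound.* Let $s:=\operatorname{sgn}\tilde w$. Completing the square and using $A_0\ge1$ together with (10) gives
$$G_\delta\ge\big\langle|\tilde w-M_0s/\Lambda_0|^2\big\rangle+\frac{\Lambda_0-Q_0(s)}{\Lambda_0^2}\ge\big\langle|\tilde w-M_0s/\Lambda_0|^2\big\rangle+c\,\overline\Phi(s)\ge0.\tag{16}$$
By (14) and (15), $E_\delta(w_\delta)\to|\Omega|/\Lambda_0$ and $G_\delta\to0$. This proves the formula for the optimal value.

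*Local structure.* Since $M_0(k)=\frac13\sum_{z^3=1}(k^2+z)^{-1}$, the operator $M_0$ is a convolution with an integrable kernel. Therefore
$$\Psi(s):=\inf_{e,t}\int_{B_r}\big|\Lambda_0^{-1}M_0s(z)-V(z\cdot e+t)\big|\,dz$$
is continuous on the closed subset of $\mathcal B$ formed by the functions of $d$ variables. By Lemma 3.8, it vanishes wherever $\Phi$ does. By compactness, for each $\eta>0$ there is $C_\eta$ with $\Psi\le\eta+C_\eta\Phi$. By (16), the mean of $\Psi$ over the translates of $s$ thus tends to zero. Finally, (16) and (15) allow $M_0s/\Lambda_0$ to be replaced first by $\tilde w$ and then by $w_\delta$. ∎

## 6 Conclusions

For the balanced problem (P) in up to three dimensions, globally optimal complementary controls form layers whose width and profile are obtained by maximizing a function of one variable. On boxes, this description is exact for an open set of regularization parameters. It provides test problems with a known global solution, not detectable by the convex relaxation, for penalty methods such as those in [1, 2]. For $L^2$-tracking with $\alpha=0$, it holds asymptotically on every bounded Lipschitz domain.

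The proof relies on the symmetry between the two controls and on the fact that only $u-v$ drives the state. Unequal costs, nonzero targets, and Example 3 of [1], where $u+v$ enters the state as well, are not covered. It also remains open whether the minimizers on a box are exact laminates for every small $\varepsilon$.

## Appendix A: A monotonicity lemma

The following lemma is used in the proofs of Lemmas 3.4 and 3.6.

**Lemma A.1.** Let $b\ge0$ and $f\in C^2[0,1]$ with $f(0)\ge0=f(1)$. If $\phi:=-f''+bf$ is tilted, then so is $f$.

*Proof.* Put $S(t):=\sin\pi t$, $\vartheta:=f/S$, and $X:=Sf'-S'f=S^2\vartheta'$. Then $X(0)\le0=X(1)$ and
$$X'=S^2\big((b+\pi^2)\vartheta-\phi/S\big).$$
If $f$ is not tilted, there is $t_*\in(0,1)$ with $\vartheta(t_*)>0$ and $X(t_*)>0$. Let $(t_1,t_2)$ be the component of $\{X>0\}$ containing $t_*$. On it, $\vartheta$ is increasing, and $X(t_1)=X(t_2)=0$. Choose $t'\in(t_*,t_2)$ with $X'(t')<0$. Then $\phi(t')>0$, and for $t\in(t_1,t')$, tiltedness of $\phi$ gives
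$$\frac{\phi(t)}{S(t)}\ge\frac{\phi(t')}{S(t')}>(b+\pi^2)\vartheta(t')>(b+\pi^2)\vartheta(t).$$
Hence $X'<0$ on $(t_1,t')$, which contradicts $X(t_1)=0<X(t_*)$. ∎
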